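# Spectrum and Sampling Error on Probability Spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A kernel and a probability measure are enough to define a Laplacian, and with it a heat equation and diffusion distances. No derivatives enter, so the construction makes sense on singular spaces and on spaces of images. In practice the measure is seen only through a sample, and one needs to know how large the sample must be. Smale and Zhou [17, Theorem 1] gave an answer in the operator norm of a reproducing kernel Hilbert space. For $m$ points their error bound has order $N/\sqrt m$, where $N$ bounds the normalized kernel on the diagonal.

Concentration inequalities for operators have since reduced this to $\sqrt{N\log N/m}$ for nonnegative kernels. The logarithm appears because every direction is charged the variance of the worst one. On a space of images it can be proportional to the number of pixels. When the sampled operators commute one can do better by hand. The error is then a maximum of scalar deviations, one for each eigenvalue $\lambda_j$, and small eigenvalues add little to the sum of the tails.

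We show that this elementary computation remains valid for every kernel. The main result, Theorem 1, keeps the operator, the norm and the hypotheses of [17], and bounds the tail of the error by a sum of scalar Bennett tails. In the leading term $\log N$ becomes $\sup_j\lambda_j\log(2j)$, and under polynomial decay of any exponent $O(N)$ points suffice. Theorem 2 gives a matching lower bound for each prescribed spectrum, with the same leading constant when $N$ is large. Theorem 3 carries the improved leading term over to the graph Laplacian, which is computed from the data alone.

## 2 Kernels and Their Spectra

Let $(X,\rho)$ be a probability space. Let $K$ be a measurable, symmetric, positive semidefinite kernel on $X$ whose reproducing kernel Hilbert space $\mathcal H_K$ is separable. It may take negative values. Write $K_x=K(x,\cdot)$ and $p(x)=\int K(x,y)\,d\rho(y)$. As in [17], we assume
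$$\kappa^2=\sup_xK(x,x)<\infty,\qquad p_0=\inf_xp(x)>0 .$$

**Definition 1.** *The normalized kernel is $\widetilde K(x,y)=K(x,y)/\sqrt{p(x)p(y)}$. We denote by $N$ any upper bound for $\sup_x\widetilde K(x,x)$. One may always take $N=\kappa^2/p_0$.*

Let $\mathbf x=\{x_i\}_{i=1}^m$ be drawn independently from $\rho$. On $\mathcal H_{\widetilde K}$ put
$$\xi(x)=\langle\,\cdot\,,\widetilde K_x\rangle\widetilde K_x,\qquad L=\int\xi\,d\rho,\qquad L_{\mathbf x}=\frac1m\sum_{i=1}^m\xi(x_i).$$
Thus $L$ is the integral operator of $\widetilde K$ and $I-L$ is the Laplacian. The operator $L_{\mathbf x}$ is the one written $\frac1m\widetilde S_{\mathbf x}^T\widetilde S_{\mathbf x}$ in [17]. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. Theorem 1 of [17] states that, with confidence $1-\delta$,
$$\|L-L_{\mathbf x}\|\le\frac{4\kappa^2\log(2/\delta)}{p_0\sqrt m}.\tag{2.1}$$

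Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $L$. They are the same on $\mathcal H_{\widetilde K}$ and on $L^2_\rho$. We have
$$0\preceq\xi(x)\preceq NI,\qquad \sum_j\lambda_j\le N,\qquad\lambda_j\le N/j .$$
Since $L\sqrt p=\sqrt p$, one eigenvalue equals $1$. If $K\ge0$ it is the largest, because $\iint K(x,y)(f(x)-f(y))^2\,d\rho(x)\,d\rho(y)\ge0$.

**Example 1.** *Let $X=\{-1,1\}^d$ be the space of binary images with the uniform measure, and let $K(x,y)=\exp\{-|x-y|^2/(2\sigma^2)\}$. With $\omega=\tanh(1/\sigma^2)$,*
$$\widetilde K(x,y)=\prod_{i=1}^d(1+\omega x^iy^i),\qquad N=\kappa^2/p_0=(1+\omega)^d .$$
*The eigenvalues are $\omega^k$, with multiplicity $\binom dk$. If $\lambda_j=\omega^k$, then $j\le(d+1)^k$. Hence $\lambda_j\le j^{-\alpha}$ with $\alpha=\log(1/\omega)/\log(d+1)$.*

## 3 Sums of Random Operators

For $v,t>0$, Bennett's exponent is
$$\beta(v,t)=\int_0^t\log\Big(1+\frac sv\Big)ds=\sup_{\theta>0}\big\{\theta t-v(e^\theta-1-\theta)\big\}.\tag{3.1}$$
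It is decreasing in $v$, increasing and convex in $t$, and satisfies $\beta(cv,ct)=c\beta(v,t)$.

**Proposition 1.** *Let $Z_1,\dots,Z_m$ be independent self-adjoint random operators on a separable Hilbert space, with $EZ_i=0$ and $\|Z_i\|\le b$. Suppose $\sum_iEZ_i^2\preceq V$, where $V$ is compact with positive eigenvalues $v_1\ge v_2\ge\cdots$. Then for all $t,\varepsilon>0$,*
$$\operatorname{Prob}\Big\{\Big\|\sum_iZ_i\Big\|>(1+\varepsilon)t\Big\}\le4\Big(1+\frac1\varepsilon\Big)\sum_j\exp\Big\{-\frac{\beta(v_j,bt)}{b^2}\Big\}.\tag{3.2}$$

The proof uses two lemmas. The first shows that the sum, seen from one fixed vector, obeys the scalar Bennett inequality. Let $\chi_t$ be the indicator function of $\{s\in\mathbb R:|s|>t\}$.

**Lemma 1.** *Let $Z_i$ be independent symmetric $d\times d$ random matrices with $EZ_i=0$, $\|Z_i\|\le1$ and $\sum_iEZ_i^2\preceq vI$. Let $Y=\sum_iZ_i$. For every fixed unit vector $u$,*
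$$E\langle\chi_t(Y)u,u\rangle\le2e^{-\beta(v,t)}.$$

*Proof.* Realize $Z_i$ as a function of the $i$th coordinate of a product probability space $\Omega$, and let it act by multiplication on $L^2(\Omega;\mathbb R^d)$. Let $E_i$ be integration in the $i$th coordinate, and let $F_i=I-E_i$. These are commuting orthogonal projections. The space is therefore the orthogonal sum of the eigenspaces $\mathcal L_n$ on which $\sum_iF_i=n$. The space $\mathcal L_0$ consists of the constant vectors.

The operator $Z_i$ commutes with $E_l$ for $l\ne i$, and $E_iZ_iE_i=0$. Hence
$$Y=A_++A_+^*+A_0,\qquad A_+=\sum_iF_iZ_iE_i,\qquad A_0=\sum_iF_iZ_iF_i .$$
Here $A_+$ maps $\mathcal L_n$ into $\mathcal L_{n+1}$, and $A_0$ preserves $\mathcal L_n$. For $f\in\mathcal L_n$,
$$|\langle A_0f,f\rangle|\le\sum_i\|F_if\|^2=n\|f\|^2 .$$
The constant matrix $V_i=EZ_i^2$ is positive semidefinite and commutes with $E_i$. So $\|Z_iE_if\|^2=\langle V_iE_if,E_if\rangle\le\langle V_if,f\rangle$. For $g\in\mathcal L_{n+1}$ this gives
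$$|\langle A_+f,g\rangle|\le\Big(\sum_i\|Z_iE_if\|^2\Big)^{1/2}\Big(\sum_i\|F_ig\|^2\Big)^{1/2}\le\sqrt{(n+1)v}\,\|f\|\|g\| .$$

Thus $Y$ is block tridiagonal. The norms of its blocks are at most the entries of the tridiagonal matrix $J$ given by
$$J_{n,n}=n,\qquad J_{n,n+1}=J_{n+1,n}=\sqrt{(n+1)v},\qquad n\ge0 .$$
Since $u\in\mathcal L_0$, expanding $Y^k$ in blocks gives $|E\langle Y^ku,u\rangle|\le(J^k)_{0,0}$.

The orthonormal Charlier polynomials $c_n$ of a Poisson variable $\Pi$ with mean $v$ satisfy [5]
$$(z-v)c_n(z)=\sqrt{(n+1)v}\,c_{n+1}(z)+nc_n(z)+\sqrt{nv}\,c_{n-1}(z).$$
Therefore $(J^k)_{0,0}=E(\Pi-v)^k$. Summing the exponential series, we obtain for $\theta>0$
$$E\langle e^{\pm\theta Y}u,u\rangle\le Ee^{\theta(\Pi-v)}=\exp\{v(e^\theta-1-\theta)\}.$$
Now use $\chi_t(s)\le e^{-\theta t}(e^{\theta s}+e^{-\theta s})$ and (3.1). □

The second lemma is deterministic. It detects a large norm while coordinates are deleted one at a time.

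**Lemma 2.** *Let $A$ be a symmetric matrix and $e_1,\dots,e_d$ an orthonormal basis. Let $A_j$ be the compression of $A$ to $\operatorname{span}\{e_j,\dots,e_d\}$. If $\|A\|>(1+\varepsilon)t$, then*
$$\sum_{j=1}^d\langle\chi_t(A_j)e_j,e_j\rangle\ge\frac{\varepsilon}{2(1+\varepsilon)}.$$

*Proof.* The norms $\|A_j\|$ are nonincreasing. Let $k$ be the last index with $\|A_k\|>t$. For $j\le k$ choose a unit eigenvector $u_j$ of $A_j$ with eigenvalue $\pm\|A_j\|$, and put $w_j=\langle u_j,e_j\rangle^2$. Then $w_j\le\langle\chi_t(A_j)e_j,e_j\rangle$. If some $w_j\ge1/2$ we are done. Assume otherwise; in particular $k<d$.

With the sign of the chosen eigenvalue,
$$\pm A_j\succeq\|A_j\|\,(2u_ju_j^T-I).$$
Test this inequality on the normalized projection of $u_j$ onto $e_j^\perp$. That vector has squared inner product $1-w_j$ with $u_j$, so $\|A_{j+1}\|\ge(1-2w_j)\|A_j\|$. Consequently
$$t\ge\|A_{k+1}\|\ge(1+\varepsilon)t\prod_{j\le k}(1-2w_j)\ge(1+\varepsilon)t\Big(1-2\sum_{j\le k}w_j\Big),$$
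which gives the claim. □

*Proof of Proposition 1.* By scaling, take $b=1$. Let $e_j$ be orthonormal eigenvectors of $V$ for the eigenvalues $v_j$, and let $Y=\sum_iZ_i$. Almost surely each $Z_i$ vanishes on $\ker V$. So $\|Y\|$ is the increasing limit of the norms of its compressions to $\operatorname{span}\{e_1,\dots,e_d\}$, and it suffices to treat one such compression.

Let $Q_j$ be the projection onto $\operatorname{span}\{e_j,\dots,e_d\}$. Then
$$\sum_iE(Q_jZ_iQ_j)^2\preceq Q_jVQ_j\preceq v_jI .$$
Lemma 1 gives $E\langle\chi_t(Q_jYQ_j)e_j,e_j\rangle\le2e^{-\beta(v_j,t)}$. Sum over $j$, and apply Lemma 2 and Markov's inequality. □

The matrix Bennett inequality of Tropp [18] bounds the tail by the dimension times the first term of the sum in (3.2). Hsu, Kakade and Zhang [10] and Minsker [15] replaced the dimension by $\operatorname{tr}V/v_1$ in inequalities of this kind. What is new in (3.2), as far as we know, is that each eigenvalue keeps its own exponent. Bounds with this feature are known for independent binomial coordinates [2] and for matrices with independent entries [13].

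We claim no novelty for the method of Lemma 1. Its Gaussian counterpart goes back to Haagerup and Thorbjørnsen [8] and Buchholz [4]. The spaces $\mathcal L_n$ form the Hoeffding decomposition, and the splitting of $Y$ is the quantum decomposition described in [9]. Lemma 2 is the step that separates the eigenvalues.

## 4 Approximation of the Normalized Integral Operator

**Definition 2.** *The spectral tail function of $m$, $N$ and $\{\lambda_j\}$ is*
$$\Phi(t)=\sum_j\exp\Big\{-\frac mN\,\beta(\lambda_j,t)\Big\}.$$

Our main result follows from Proposition 1.

**Theorem 1.** *For every $m\ge1$ and all $t,\varepsilon>0$,*
$$\operatorname{Prob}\big\{\|L-L_{\mathbf x}\|>(1+\varepsilon)t\big\}\le4\Big(1+\frac1\varepsilon\Big)\Phi(t).\tag{4.1}$$
*In particular, for $0<\delta<1$, with confidence $1-\delta$,*
$$\|L-L_{\mathbf x}\|\le2\sup_j\psi_j,\qquad\psi_j=\frac{a_j}{\log\big(1+\sqrt{a_j/\lambda_j}\big)},\qquad a_j=\frac{4N}m\log\frac{4j}\delta .\tag{4.2}$$

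*Proof.* Take $Z_i=\xi(x_i)-L$. Then $\|Z_i\|\le N$ and $EZ_i^2\preceq E\xi^2\preceq NL$. Proposition 1, with $b=N$, $V=mNL$ and $mt$ in place of $t$, gives (4.1).

Now let $t=\sup_j\psi_j$. In (3.1) take $\theta=\log(1+y)$ with $y=\sqrt{a_j/\lambda_j}$. Since $y-\log(1+y)\le y^2/2$, we get $\beta(\lambda_j,t)\ge a_j/2$. Hence $8\Phi(t)\le8\sum_j(\delta/4j)^2\le\delta$, and (4.2) is the case $\varepsilon=1$. □

Two simpler forms of the bound are convenient.

**Corollary 1.** *(a) Let $\Lambda=\sup_j\lambda_j\log(4j/\delta)$. With confidence $1-\delta$,*
$$\|L-L_{\mathbf x}\|\le R:=4\sqrt{\frac{N\Lambda}m}+\frac{32N}m\log\frac{3m}\delta .\tag{4.3}$$

*(b) For all $A\ge\lambda_1$ and $q>0$,*
$$\operatorname{Prob}\Big\{\|L-L_{\mathbf x}\|>\sqrt{\frac{8ANq}m}+\frac{4Nq}m\Big\}\le8e^{-q}\sum_j\Big(\frac{\lambda_j}A\Big)^q .\tag{4.4}$$
*If $\lambda_j\le Aj^{-\alpha}$ for some $\alpha>0$, the right side is at most $\delta$ for $q=2/\alpha+\log(14/\delta)$.*

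*Proof.* (a) From $\log(1+y)\ge2y/(2+y)$ we have
$$\psi_j\le\sqrt{\lambda_ja_j}+a_j/2 .\tag{4.5}$$
This gives $2\psi_j\le R$ for $j\le m^2$. For $j>m^2$, the bound $\lambda_j\le N/j$ gives $a_j/\lambda_j\ge4\sqrt j$. The denominator of $\psi_j$ is then at least $\frac14\log(4j)$, so $2\psi_j\le\frac{32N}m\log\frac e\delta\le R$.

(b) Let $t$ be half the threshold in (4.4), and put $g=t^2/(2(A+t))$. Then $g\ge Nq/m$. We have $\beta(A,t)\ge g$, and for $v\le A$,
$$-v\,\partial_v\beta(v,t)=\int_0^t\frac{s\,ds}{v+s}\ge g .$$
Thus $\beta(\lambda_j,t)\ge g\,(1+\log(A/\lambda_j))$. Insert this in (4.1) with $\varepsilon=1$. The last assertion follows from $8\sum_jj^{-2}<14$. □

**Remark 1.** *Let $W(x)$ be any measurable operator-valued function with $0\preceq W\preceq NI$ and $EW\preceq L$. Then $\|W-EW\|\le N$ and $E(W-EW)^2\preceq NL$. So (4.1)–(4.4) also hold for $\|\frac1m\sum_iW(x_i)-EW\|$.*

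Under the hypotheses of [17], the benchmark is the operator Bernstein inequality [15], applied for instance by Wahl [20] to heat kernels. It gives
$$\|L-L_{\mathbf x}\|\le C\Big(\sqrt{\frac{\lambda_1N\ell}m}+\frac{N\ell}m\Big),\qquad\ell=\log\frac{8\operatorname{tr}L}{\lambda_1\delta}.\tag{4.6}$$
This is what remains of (4.4) with $A=\lambda_1$ and $q=\ell$ after the crude estimate $(\lambda_j/\lambda_1)^q\le\lambda_j/\lambda_1$. The choice $A=N$, $\alpha=1$ is always allowed and recovers (2.1) up to a constant.

If on the order of $N$ eigenvalues lie near $\lambda_1=1$, the leading terms of (4.3) and (4.6) agree in order. If the spectrum decays, the factor $\log N$ shrinks or disappears. In Example 1, with $\sigma$, the accuracy and the confidence fixed, (2.1) asks for a sample of order $N^2$ and (4.6) for one of order $Nd$. Corollary 1(b) asks for order $N\log d$. Order $N$ is necessary there, since $\|L_{\mathbf x}\|\ge N/m$.

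Logarithms can also be removed under further assumptions, such as subgaussian features [12, 21] or sufficiently noncommutative summands [3]. Theorem 1 needs neither. The noncommutative Rosenthal inequality in Schatten norms [11] yields a leading term like that of (4.4). However, it uses one exponent for all eigenvalues, and its second term carries an additional power of $m$.

## 5 The Worst Kernel with a Given Spectrum

We now show that $\Phi$ also gives a lower bound. So Theorem 1 is essentially the best estimate in terms of $N$ and the eigenvalues.

**Theorem 2.** *Let $0<\varepsilon\le1/4$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be a finite or infinite positive sequence that contains $1$ and satisfies $\sum_j\lambda_j\le(1-\varepsilon)N$. There is a triple $(X,K,\rho)$ as in Section 2, with $\sup_x\widetilde K(x,x)\le N$ and exactly these eigenvalues, such that*
$$\operatorname{Prob}\Big\{\|L-L_{\mathbf x}\|\ge(1-3\varepsilon)t-\frac Nm\Big\}\ge1-\exp\Big\{-\frac{\sqrt\varepsilon}4\,\Phi(t)\Big\}\tag{5.1}$$
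*for all $m\ge1$ and all $t>0$ with $\lambda_1+t\le\varepsilon N/2$. If $\lambda_1=1$, then $K$ can be taken nonnegative.*

We need a lower estimate for binomial tails.

**Lemma 3.** *Let $B$ be binomial with parameters $m$ and $\pi>0$. Suppose that $\tau\ge1$, $\pi+\tau/m\le\varepsilon<1$ and $\beta(m\pi,\tau)\le(1-\varepsilon)^2z$. Then*
$$\operatorname{Prob}\{B-m\pi\ge\tau-1\}\ge\tfrac14\sqrt\varepsilon\,e^{-z}.$$

*Proof.* Let $k=\lfloor m\pi+\tau\rfloor$, so that $m\pi<k<m$. For such $k$, the inequality of Zubkov and Serov [22] states that
$$\operatorname{Prob}\{B\ge k\}\ge\operatorname{Prob}\big\{\gamma\ge\sqrt{2m\,\mathrm{kl}(k/m,\pi)}\big\},$$
where $\gamma$ is standard normal and $\mathrm{kl}$ is the binary relative entropy. For $y>0$ with $\pi+y\le\varepsilon$,
$$\mathrm{kl}(\pi+y,\pi)=\int_0^y\frac{(y-s)\,ds}{(\pi+s)(1-\pi-s)}\le\frac{\beta(\pi,y)}{1-\varepsilon}.$$
Hence $m\,\mathrm{kl}(k/m,\pi)\le(1-\varepsilon)z$. Finally use
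$$\operatorname{Prob}\{\gamma\ge s\}\ge\frac{e^{-s^2/2}}{\sqrt{2\pi}\,(1+s)}\quad(s\ge0),\qquad 1+\sqrt{2z}\le\frac{3e^{\varepsilon z}}{2\sqrt\varepsilon},$$
where $\sqrt{2\pi}$ is the usual Gaussian constant. □

*Proof of Theorem 2.* First, we define the space. Let $j_0$ be the first index with $\lambda_{j_0}=1$, and let $N'=(1-\varepsilon)N$. Let $X$ consist of disjoint finite cells $C_j$, with masses
$$\pi_{j_0}=1/N,\qquad\pi_j=\lambda_j/N'\quad(j\ne j_0),$$
and one more point carrying the remaining mass. The cell $C_{j_0}$ is a single point. Put $\varphi=(\varepsilon+N'\mathbf 1_{C_{j_0}})^{1/2}$, so that $\int\varphi^2d\rho=1$.

We shall find a positive semidefinite kernel $G$ with the following properties.

1. $G(x,x)\le N$, the integral operator of $G$ has positive eigenvalues $\{\lambda_j\}$, and it fixes $\varphi$.
2. For each $j$, some $f_j$ in the unit ball of $\mathcal H_G$ makes $f_j^2-N'\mathbf 1_{C_j}$ constant.

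Then $K(x,y)=\varphi(x)G(x,y)\varphi(y)$ has $p=\varphi^2\ge\varepsilon$ and $\widetilde K=G$.

Second, we construct $G$ for a general spectrum. For $j\ne j_0$ let $C_j$ have two points of equal mass. Let $s_j$ take the values $1$ and $-1$ on them and vanish elsewhere. Put $f_{j_0}=\varphi$ and $f_j=\sqrt{N'}s_j$. These functions are orthogonal in $L^2_\rho$, with squared norms $\lambda_j$. So $G(x,y)=\sum_jf_j(x)f_j(y)$ has both properties, since $G(x,x)\le\varepsilon+N'\le N$.

Third, we construct a nonnegative $G$ when $j_0=1$. Let every cell be a single point. Let $P_j(x,y)$ be the kernel of the $L^2_\rho$ projection onto
$$U_j=\operatorname{span}\{\varphi,\mathbf 1_{C_2},\dots,\mathbf 1_{C_j}\}.$$
This space has an orthogonal basis of nonnegative functions, namely $\mathbf 1_{C_2},\dots,\mathbf 1_{C_j}$ and the restriction of $\varphi$ to the complement of these cells. Thus $P_j\ge0$ pointwise. Define
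$$G=\sum_j(\lambda_j-\lambda_{j+1})P_j,$$
extending a finite sequence by zero. The spaces $U_j$ are nested, so $G$ has eigenvalue $\lambda_j$ on the line $U_j\ominus U_{j-1}$, where $U_0=\{0\}$.

The restriction of $\varphi$ just mentioned has squared norm at least $\int_{C_1}\varphi^2d\rho\ge1-\varepsilon$. Therefore $G(x,x)\le1/\pi_1=N$ on $C_1$, and $G(x,x)\le N'+\varepsilon/(1-\varepsilon)\le N$ elsewhere. Take $f_1=\varphi$ and $f_j=\sqrt{N'}\mathbf 1_{C_j}$ for $j\ge2$. Since $f_j\in U_j$, we have $\|f_j\|_G^2\le\|f_j\|_{L^2_\rho}^2/\lambda_j=1$.

Finally, let $B_j$ count the sample points in $C_j$. Property 2 gives
$$\|L-L_{\mathbf x}\|\ge\frac1m\sum_if_j(x_i)^2-\int f_j^2\,d\rho=\frac{N'}m(B_j-m\pi_j).$$
Set $\tau=(1-\varepsilon)^2mt/N$. If $\tau<1$, the threshold in (5.1) is negative and there is nothing to prove. Otherwise, each event $\{B_j-m\pi_j\ge\tau-1\}$ implies the event in (5.1).

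We have $\pi_j\ge\lambda_j/N$ and $\pi_j+\tau/m\le(\lambda_1+t)/N'\le\varepsilon$. By the monotonicity and convexity of $\beta$, Lemma 3 applies with $z=\frac mN\beta(\lambda_j,t)$. The probabilities of these events therefore sum to at least $\frac14\sqrt\varepsilon\,\Phi(t)$. Mallows' inequality for multinomial counts [14] states that
$$\operatorname{Prob}\{B_j\le k_j\text{ for all }j\}\le\prod_j\operatorname{Prob}\{B_j\le k_j\}.$$
Together with $1-s\le e^{-s}$, this proves (5.1). □

**Remark 2.** *The explicit bound (4.2) has the right order too. By (4.5), $\beta(\lambda_j,\psi_j)\le\psi_j\log(1+\psi_j/\lambda_j)\le2a_j$. The first $j$ terms of $\Phi$ then give $\Phi(\psi_j/16)\ge\sqrt\delta/2$. Take $\varepsilon=1/4$ and $\delta\le10^{-3}$, and suppose $t=\psi_j/16$ is in the range of Theorem 2. Then the error is at least $\psi_j/64-N/m$ with probability greater than $\delta$.*

**Remark 3.** *Polynomial decay is necessary if $O(N)$ points are to suffice for every kernel with a given spectrum. In Theorem 2 let $\lambda_1=t=1$, $\varepsilon=1/4$, $N\ge16$ and $m=nN$ with $n\ge8$. If the error is below $1/8$ with probability at least $1/2$, then $\Phi(1)\le6$. Since $\Phi(1)\ge j(\lambda_j/2)^n$, this forces $\lambda_j\le2(6/j)^{1/n}$.*

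**Remark 4.** *One may insist that $\kappa^2/p_0\le N$. For this take $\varphi\equiv1$ in the second step of the proof. Then $p\equiv1$ and $G(x,x)\le1+N'\le N$ whenever the range of $t$ is nonempty. The bound (5.1) holds with only the term $j=j_0$ removed from $\Phi$.*

## 6 Graph Laplacian and Its Eigenfunctions

The operator $L_{\mathbf x}$ involves the function $p$, which depends on the unknown measure. In this section $p$ is replaced by $p_{\mathbf x}=\frac1m\sum_jK_{x_j}$. We assume here that $K\ge0$ and take $N=\kappa^2/p_0$.

**Definition 3.** *Let $K_{\mathbf x}=(K(x_i,x_j))_{i,j}$, and let $D$ be diagonal with $D_{ii}=mp_{\mathbf x}(x_i)>0$. The normalized graph Laplacian is $I-D^{-1/2}K_{\mathbf x}D^{-1/2}$. The associated operator on $\mathcal H_{\widetilde K}$ is*
$$\widehat L_{\mathbf x}=\frac1m\sum_{i=1}^m\frac{p(x_i)}{p_{\mathbf x}(x_i)}\,\xi(x_i).$$

Multiplication by $\sqrt p$ is an isometry of $\mathcal H_{\widetilde K}$ onto $\mathcal H_K$. It carries $\widehat L_{\mathbf x}$ to $\sum_iD_{ii}^{-1}\langle\cdot,K_{x_i}\rangle K_{x_i}$, which depends only on $K$ and the sample. The nonzero eigenvalues $\widehat\lambda_k$ of this operator are those of the Gram matrix $D^{-1/2}K_{\mathbf x}D^{-1/2}$. Since $K_{\mathbf x}\preceq D$, we have $0\preceq\widehat L_{\mathbf x}\preceq I$.

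**Theorem 3.** *There is an absolute constant $C$ such that, with $R$ as in (4.3) and with confidence $1-\delta$,*
$$\|L-\widehat L_{\mathbf x}\|\le CR .$$

The second term of $R$ still contains a logarithm. For fixed $\delta$ it is dominated by the first once $m$ exceeds a multiple of $N\log^2(2N)$.

Convergence of this Laplacian for a fixed kernel is studied in [19, 16]. Finer results for individual eigenvalues, under a Poincaré inequality or on a manifold, are due to Divol [7] and to Bae and Polonik [1]. The latter also expand in the empirical normalization. The proof below combines the standard projection method for U-statistics with Remark 1.

*Proof of Theorem 3.* Put $\ell=2\log(3m/\delta)$ and $\tau=\sqrt{N\ell/m}$, so that $N/m\le\tau^2\le R/16$. Both operators lie between $0$ and $I$, so we may assume $\tau\le1/8$. It is enough to prove the bound outside an event whose probability is an absolute multiple of $\delta$, because rescaling $\delta$ changes $R$ by a bounded factor.

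First, we control the degrees. The function $k(x,y)=K(x,y)/p(x)$ takes values in $[0,N]$. As a function of $y$ it has mean $1$ and variance at most $N$. Let
$$\eta_{\mathbf x}(x)=\frac{p_{\mathbf x}(x)}{p(x)}-1=\frac1m\sum_j\big(k(x,x_j)-1\big).$$
For fixed $x$, the scalar Bernstein inequality bounds this by $\sqrt2\tau+\frac23\tau^2$ in absolute value, except with probability $2e^{-\ell}$. In particular,
$$\operatorname{Prob}\{|\eta_{\mathbf x}(x)|>2\tau\}\le2e^{-\ell}\le\delta/m^2 .\tag{6.1}$$
The same holds for $\eta_i=\eta_{\mathbf x}(x_i)$: condition on $x_i$, and note that the term $j=i$ adds at most $\tau^2$. So, with confidence $1-\delta$, all $|\eta_i|\le2\tau$. On this event $\|L_{\mathbf x}\|\le1+2\tau\le2$, and
$$\widehat L_{\mathbf x}=L_{\mathbf x}-\frac1m\sum_i\eta_i\xi(x_i)+\frac1m\sum_i\frac{\eta_i^2}{1+\eta_i}\xi(x_i).\tag{6.2}$$
The last term lies between $0$ and $4\tau^2\widehat L_{\mathbf x}$, so its norm is at most $4\tau^2$.

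Second, we split the middle term. Define
$$M(y)=\int k(x,y)\xi(x)\,d\rho(x),\qquad h(x,y)=\big(k(x,y)-1\big)\xi(x)-\big(M(y)-L\big).$$
Then
$$\frac1m\sum_i\eta_i\xi(x_i)=\frac1m\sum_j\big(M(x_j)-L\big)+\frac1{m^2}\sum_{i,j}h(x_i,x_j).\tag{6.3}$$
We have $0\preceq M\preceq NL\preceq NI$ and $EM=L$. By Remark 1, the first term on the right has norm at most $R$ with confidence $1-\delta$. On the event of the first step, any points $z_1,\dots,z_m$ satisfy
$$\Big\|\frac1{m^2}\sum_ih(x_i,z_i)\Big\|\le\frac Nm\big(\|L_{\mathbf x}\|+1\big)\le3\tau^2 .\tag{6.4}$$

Third, let $\mathbf y$ be an independent copy of $\mathbf x$. Then
$$\frac1{m^2}\sum_{i,j}h(x_i,y_j)=\frac1m\sum_i\eta_{\mathbf y}(x_i)\xi(x_i)-\int\eta_{\mathbf y}\,\xi\,d\rho .\tag{6.5}$$
Let $S=\{x:|\eta_{\mathbf y}(x)|>2\tau\}$. By (6.1), $E\rho(S)\le\delta/m^2$. So, with confidence $1-2\delta$, we have $\rho(S)\le m^{-2}$ and no $x_i$ lies in $S$. Replacing $\eta_{\mathbf y}$ by $\zeta=\eta_{\mathbf y}\mathbf 1_{X\setminus S}$ then changes (6.5) by at most $N^2/m^2\le\tau^2$.

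Write $\zeta\xi=4\tau W-2\tau\xi$, where $W=(\frac12+\frac\zeta{4\tau})\xi$ satisfies $0\preceq W\preceq\xi$. Conditionally on $\mathbf y$, apply Remark 1 to $W$ and to $\xi$. With (6.4) this gives, with confidence $1-5\delta$,
$$\Big\|\frac1{m^2}\sum_{i\ne j}h(x_i,y_j)\Big\|\le6\tau R+4\tau^2\le R .$$

Finally, we use the decoupling theorem of de la Peña and Montgomery-Smith [6]. It provides an absolute constant $C_0$ such that, for every measurable $h$ with values in a separable Banach space and every $s>0$,
$$\operatorname{Prob}\Big\{\Big\|\sum_{i\ne j}h(x_i,x_j)\Big\|\ge s\Big\}\le C_0\operatorname{Prob}\Big\{C_0\Big\|\sum_{i\ne j}h(x_i,y_j)\Big\|\ge s\Big\}.$$
Apply it in the space of compact operators, with $s=2C_0m^2R$. By (6.4), the last term of (6.3) has norm at most $2C_0R+3\tau^2$ outside a further event of probability $5C_0\delta$. Substituting in (6.2) and using (4.3) completes the proof. □

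For compact positive operators at distance $\epsilon$, corresponding eigenvalues differ by at most $\epsilon$. If an eigenvalue is separated from its neighbors by $r\ge2\epsilon$, the corresponding unit eigenvectors, suitably signed, differ by at most $4\epsilon/r$ [17, Proposition 2]. Theorem 3 therefore has the following consequence.

**Corollary 2.** *With confidence $1-\delta$, $\sup_k|\lambda_k-\widehat\lambda_k|\le CR$, both sequences being extended by zeros. On the same event, suppose $\lambda_k$ is separated from its neighbors by $r\ge2CR$, and let $f_k$ be its eigenfunction of unit norm in $\mathcal H_{\widetilde K}$. Then a unit eigenvector $u$ of $D^{-1/2}K_{\mathbf x}D^{-1/2}$ for $\widehat\lambda_k$ satisfies*
$$\Big\|\sqrt p\,f_k-\frac1{\sqrt{\widehat\lambda_k}}\sum_{i=1}^m\frac{u_i}{\sqrt{D_{ii}}}K_{x_i}\Big\|_K\le\frac{4CR}r .$$
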